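\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Liquid Time-constants and the Limits of Unconditional Stability\\ in Recurrent Normalization Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we settle two stability questions for ORGaNICs, a family of gated recurrent networks that compute divisive normalization. With identity recurrent weights, their fixed point is known to be locally stable for all parameters. We show that it attracts all solutions, for all sizes and parameters, if and only if the normalization exponent is at most one. In particular, the standard circuit, whose exponent is two, can oscillate forever under a constant input. The proof treats the principal neurons as liquid time-constant units. We also resolve the conjecture of Rawat, Heeger and Martiniani that a stable fixed point exists whenever the recurrent matrix has largest singular value one. The conclusion holds for all parameters exactly when that matrix is diagonal with positive diagonal entries.
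\end{abstract}

\section{Introduction}

Divisive normalization scales the response of a neuron by the pooled activity of a population \cite{heeger92,carandini12}. Oscillatory recurrent gated neural integrator circuits (ORGaNICs) are continuous-time recurrent networks which produce this operation at their fixed point \cite{heeger19,heeger20}. Their principal neurons are leaky integrators whose leak is set by other neurons. The time-constant of each cell therefore moves with the state of the network. This is the principle of the liquid time-constant (LTC) networks of Hasani et al.\ \cite{hasani18}, who also observed that such a cell stays between the potentials towards which it is pulled, however its conductances vary.

Circuits of this kind have been used for sequence classification \cite{rawat24}, for working memory \cite{gu26}, and to explain long neural timescales \cite{mcclain26}. Their appeal in machine learning rests on stability. Rawat, Heeger and Martiniani \cite{rawat24} proved that, with identity recurrent weights, the fixed point is \emph{locally} asymptotically stable for every size, input and choice of parameters. They attribute to this stability the fact that ORGaNICs train without gradient clipping. They also treated a single principal neuron with a positive recurrent weight. On the strength of these results and of random trials, they conjectured that a stable fixed point exists for every recurrent matrix whose largest singular value is one \cite[Conjecture 5.3]{rawat24}. To our knowledge this conjecture has remained open, as has the question of whether their local theorem has a global counterpart.

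Here we write the circuit as a network of LTC units (Sec.~2), and find the exact range of normalization exponents for which it always converges (Sec.~3). The standard exponent lies outside this range. The reason is that an LTC unit can lose its state much faster than it regains it, which allows a chain of such units to regenerate a pulse. We then identify all recurrent matrices for which the conjecture holds (Sec.~4).

\section{Recurrent Normalization Circuits}

A circuit has $n$ principal neurons $y_i$ and $n$ pool neurons $a_i$. Their dynamics are \cite[Eq.~15]{rawat24}
\begin{equation}\label{eq:general}
\tau_i\dot y_i=-y_i+\beta_i+(1-\sqrt{a_i})\,(Ry)_i,\qquad
\theta_i\dot a_i=-a_i+c_i+\sum_jW_{ij}\,a_jy_j^2 .
\end{equation}
Here $R$ is the recurrent matrix. The \emph{parameters} are the time-constants $\tau_i,\theta_i>0$, the semisaturation terms $c_i>0$, the pooling weights $W_{ij}\ge0$ and the constant drive $\beta\in\mathbb R^n$. We work in the forward invariant region where all $a_i>0$. The original model rectifies $a_i$ outside this region, and has no fixed point there.

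\textit{Unconditional stability --} We call $R$ \emph{unconditionally stable} if Eq.~\ref{eq:general} has an asymptotically stable fixed point for every choice of parameters. The conjecture of \cite{rawat24} says that this holds whenever $\|R\|_2=1$. There the drive is written $\beta_i=b_iz_i$ with $\|z\|\le1$. This does not restrict $\beta$, because the gains $b_i>0$ are free.

\textit{Identity recurrence --} For $R=I$, Eq.~\ref{eq:general} is the case $p=2$ of the family
\begin{equation}\label{eq:identity}
\tau_i\dot y_i=\beta_i-a_i^{1/p}y_i,\qquad
\theta_i\dot a_i=-a_i+c_i+\sum_jW_{ij}\,a_j|y_j|^p,\qquad p>0 .
\end{equation}
Neuron $y_i$ has the liquid time-constant $\tau_i/a_i^{1/p}$. Solutions exist for all $t\ge0$, since $|y_i|$ grows at most linearly and the second equation is linear in $a$. The only fixed point is
\begin{equation}\label{eq:fixed}
a_i^*=c_i+\sum_jW_{ij}|\beta_j|^p,\qquad y_i^*=\beta_i/(a_i^*)^{1/p}.
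\end{equation}
Thus $|y_i^*|^p$ obeys the normalization equation with exponent $p$ \cite{carandini12}.

\textit{Normalized form --} If $\beta_i\neq0$, then $Y_i=y_i/y_i^*$ becomes positive in finite time and stays positive. Suppose that all $\beta_i\ne0$, and put $A_i=a_i/a_i^*$. Then Eq.~\ref{eq:identity} becomes
\begin{equation}\label{eq:normal}
\dot Y_i=k_i(1-u_i),\qquad
\theta_i\dot A_i=-A_i+v_i,\qquad
u_i=A_i^{1/p}Y_i,\qquad
v_i=P_{i0}+\sum_{j\ge1}P_{ij}u_j^p ,
\end{equation}
where $k_i=(a_i^*)^{1/p}/\tau_i$, $P_{i0}=c_i/a_i^*>0$ and $P_{ij}=W_{ij}|\beta_j|^p/a_i^*\ge0$. The weights in each $v_i$ sum to one. Conversely, every system of this form comes from Eq.~\ref{eq:identity}, for any drive without zero entries and any common value $\tau_i=\tau$. It suffices to set
\begin{equation}\label{eq:back}
a_i^*=(\tau k_i)^p,\qquad c_i=P_{i0}a_i^*,\qquad W_{ij}=P_{ij}a_i^*/|\beta_j|^p .
\end{equation}

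\section{Normalization circuits always converge if and only if $p\le1$}

In this section, we determine when the fixed point in Eq.~\ref{eq:fixed} is guaranteed to attract every solution.

\begin{theorem}\label{thm:global}
Consider the circuit in Eq.~\ref{eq:identity}.
\begin{enumerate}
\item[(a)] If $0<p\le1$, then for every $n$ and all parameters, every solution converges to $(y^*,a^*)$.
\item[(b)] If $p>1$, there is an $n$ with the following property. For every $\beta\in\mathbb R^n$ without zero entries, the other parameters can be chosen, with $\tau_1=\dots=\tau_n$, so that all solutions from some nonempty open set of initial states are bounded, satisfy $0<a_i<1$, and do not converge.
\end{enumerate}
\end{theorem}

Part (a) uses Volterra's function $s-1-\log s$, summed with weights adapted to the network, as in \cite{goh77,li10}. Part (b) uses the classical picture of a wave circulating in a ring of excitable elements \cite{wiener46}, and a separation of fast and slow variables \cite{tikhonov52}. The main task is to build an excitable element out of normalization units. We need two lemmas. The first is a quantitative version of the LTC state bound of \cite{hasani18}.

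\begin{lemma}\label{lem:ltc}
Let $\nu$ and $g$ be positive continuous functions, and let $G>0$ solve $\dot G=\nu(1-gG)$. For $s<t$ put $\omega=\exp(-\int_s^t\nu g)$. Then
\begin{enumerate}
\item[(i)] $G(t)=\omega G(s)+(1-\omega)\Gamma$, where $\Gamma$ lies between the extreme values of $1/g$ on $[s,t]$.
\end{enumerate}
If $\nu$ is a constant $k$, then also
\begin{enumerate}
\item[(ii)] $\int_s^tgG=t-s+(G(s)-G(t))/k$,
\item[(iii)] $\omega\,\big(G(s)+k(t-s)\big)\le G(t)\le\omega G(s)+k(t-s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Variation of constants gives $G(t)=\omega G(s)+\int_s^t\nu(r)E(r)\,dr$, where $E(r)=\exp(-\int_r^t\nu g)$. Since $\int_s^t\nu gE=1-\omega$, we get (i). Since $\omega\le E\le1$, we get (iii). Integrating the equation gives (ii).
\end{proof}

We now define the excitable element. Fix $p>1$ and an integer $m\ge7p/(p-1)$, and let $\ell=m+2$. For a large number $H$, set
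\begin{equation}
L=(\log H)^2,\qquad T=(m+3)H^2,\qquad \lambda=H^{2p+\frac1{2m}-m(p-1)-1}\le H^{-5p},
\end{equation}
\begin{equation}
k_j=L^jH^{-2}\quad(0\le j\le m),\qquad k_\ell=H^{m-1}.
\end{equation}
A \emph{relay} has a piecewise continuous input $q\ge0$ and $\ell$ stages. Stage $j$ has a continuous input $g_j>0$, a gain $G_j>0$ and an output $u_j=g_jG_j$. They satisfy
\begin{align}
&g_1=A^{1/p},\qquad \dot A=-A+1-\lambda+q,\label{eq:r1}\\
&\dot G_j=k_j(1-u_j)\qquad(j\ne m+1),\label{eq:r2}\\
&G_{m+1}=x^{-1/p},\qquad \dot x=\kappa(t)\,(u_{m+1}-1),\label{eq:r3}\\
&\tfrac12\le g_{j+1}/u_j\le2\quad(j<\ell),\qquad \tfrac12\le\kappa(t)/H^{p-1}\le2,\label{eq:r4}
\end{align}
with $\kappa$ continuous. The output of the relay is $\tilde q=\lambda u_\ell^p$. Lemma~\ref{lem:ltc}(i) applies to every stage, with $\nu=\kappa G_{m+1}^{p+1}/p$ for stage $m+1$.

Let $K_1=3$ and $K_{j+1}=4K_j^2$. The relay is \emph{at rest} if $A\in[\frac12,3]$ and $G_j\in[\frac1{2K_j},2K_j]$ for all $j$. By Eq.~\ref{eq:r4}, these bounds on $A,G_1,\dots,G_{j-1}$ imply $g_j\in[1/K_j,K_j]$. A signal $q$ has a \emph{pulse at time $s$} if
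\begin{equation}
LH^{2p}\le\int_s^{s+1}q\le H^{2p+1/m}.
\end{equation}

The relay works as follows. A pulse empties the first $m$ gains, which refill slowly, so the signal behind them drops far below its resting level. Stage $m+1$ holds this low level for a time of about $H$ and then ends it abruptly. Meanwhile the last gain has grown, and it is now discharged in a narrow spike. Because $p>1$, the $p$-th power of this spike has a very large integral.

\begin{lemma}\label{lem:relay}
If $H$ is large enough, depending only on $p$ and $m$, then every relay has the following properties.
\begin{enumerate}
\item[(a)] A relay at rest stays at rest, with $\tilde q\le1$, as long as $q\le1$.
\item[(b)] Suppose that the relay is at rest at time $0$, that $q$ has a pulse at time $0$, and that $q\le1$ on $(1,T)$. Then $t_{\rm out}=\inf\{t\ge0:\tilde q(t)>1\}$ lies in $[2,T-1]$, and $\tilde q$ has a pulse at time $t_{\rm out}$. Moreover $\tilde q\le1$ on $[t_{\rm out}+1,T]$, and the relay is at rest at time $T$.
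\end{enumerate}
\end{lemma}

\begin{proof}
If $q\le1$, the forcing in Eq.~\ref{eq:r1} lies in $[\frac12,2]$, so $A$ stays in $[\frac12,3]$. Lemma~\ref{lem:ltc}(i) then preserves the bounds on $G_1,G_2,\dots$ in turn, and $\tilde q\le\lambda(2K_\ell^2)^p\le1$. This proves (a).

For (b), write $f\lesssim h$ if $f\le L^Ch$ for large $H$, where $C$ depends only on $p$ and $m$. Write $f\approx h$ if $f\lesssim h\lesssim f$. Every power of $L$ is eventually below every positive power of $H$, and $e^{-cL}$ is eventually below every negative power of $H$ for fixed $c>0$. Abbreviate $g=g_{m+1}$, $u=u_{m+1}$ and $S=2L+1$.

\emph{Step 1: the input.} On $[0,T]$, Eq.~\ref{eq:r1} gives
\begin{equation}\label{eq:Abound}
\tfrac12\le A\le3+H^{2p+1/m},\qquad\text{and hence}\qquad \tfrac12\le g_1\le H^{2+1/m}.
\end{equation}
It also gives $A\le3$ on $[L,T]$, and $A\ge e^{-2}LH^{2p}\ge H^{2p}$ on $[1,2]$. In particular $\int_0^2g_1\ge H^2=1/k_0$.

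\emph{Step 2: the first $m$ gains empty and refill.} For $j\le m$ we have $G_j\le2K_j+k_jT\lesssim1$ on $[0,T]$. Hence $g_j\lesssim g_1$ for $j\le m+1$.

We claim that $\int_0^2g_j\ge\alpha_j/k_{j-1}$ for $j\le m+1$, with $\alpha_j>0$ independent of $H$. Step 1 gives this for $j=1$. If it holds for some $j\le m$, then Lemma~\ref{lem:ltc}(iii) gives
\[
G_j(2)\le2K_je^{-\alpha_jL}+2k_j\le3k_j .
\]
Lemma~\ref{lem:ltc}(ii) then gives $\int_0^2u_j\ge1/(4K_jk_j)$, which proves the claim for $j+1$.

It follows that $G_j(t)\le k_j(t+1)\lesssim t/H^2$ for $j\le m$ and $t\ge2$. For the reverse bound let $t\in[2L,T]$. On $[t/2,t]$ we have $g_j\lesssim1$, and also $k_jt\lesssim1$. So for a suitable $C\ge1$ and $h=t/L^C$ we have $k_j\int_{t-h}^tg_j\le1$. By Lemma~\ref{lem:ltc}(iii), $G_j(t)\ge k_jh/e\gtrsim t/H^2$. Therefore
\begin{equation}\label{eq:dip}
g(t)\approx(t/H^2)^m\qquad(2L\le t\le T).
\end{equation}
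Finally, Lemma~\ref{lem:ltc}(ii) for stage $m$ gives $\int_0^Tg\lesssim H^2$.

\emph{Step 3: stage $m+1$ is charged.} By Eq.~\ref{eq:r3},
\begin{equation}\label{eq:charge}
\frac{d}{dt}x^{1+1/p}=(1+1/p)\,\kappa\,(g-x^{1/p}).
\end{equation}
Thus $x^{1+1/p}\lesssim H^{p+1}$, that is, $x\lesssim H^p$ on $[0,T]$.

Let $t_c$ be the first time at which $G_i=G_i(0)/2$ for some $i\le m$. By Step 2, $t_c\le2$. On $[0,t_c]$ the first $m$ gains are all $\approx1$, so $g\approx u_i\approx g_1\gtrsim1$ there. Lemma~\ref{lem:ltc}(i) gives $x\gtrsim1$ on $[0,t_c]$. Lemma~\ref{lem:ltc}(ii) for stage $i$ gives $\int_0^{t_c}g\gtrsim H^2$, whereas $\int_0^{t_c}x^{1/p}\lesssim H$. Hence Eq.~\ref{eq:charge} yields $x(t_c)\gtrsim H^p$. Since $\dot x\ge-2H^{p-1}$, we conclude that
\begin{equation}\label{eq:x}
1\lesssim x\lesssim H^p\ \text{ on }[0,S],\qquad x(S)\approx H^p .
\end{equation}

\emph{Step 4: the incoming pulse does not pass through.} Let $0\le s\le t\le S$ and $j\le m$. Since $g_j\lesssim H^{2+1/m}$, Lemma~\ref{lem:ltc}(i) gives $G_j(s)\gtrsim H^{-2-1/m}$. Hence
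\[
G_j(t)\le G_j(s)+k_jS\lesssim H^{1/m}G_j(s).
\]
Now $g_\ell\approx g_1G_1\cdots G_m\,x^{-1/p}$. By Eqs.~\ref{eq:Abound} and \ref{eq:x},
\[
g_\ell(t)/g_\ell(s)\lesssim H^{2+1/m}\cdot H\cdot H .
\]
Lemma~\ref{lem:ltc}(i) and the rest bounds at time $0$ give $G_\ell(t)\lesssim\max_{s\le t}1/g_\ell(s)$. So $u_\ell(t)\lesssim H^{4+1/m}$. Therefore $u_\ell\le H^5$ and $\tilde q\le1$ on $[0,S]$.

\emph{Step 5: hold and release.} We first show that $u\lesssim1$ on $[S,T]$. Fix $t$ in this interval, and let $\gamma$ be the minimum of $g$ on $[t-1,t]$. By Eq.~\ref{eq:dip}, $\gamma\approx g(t)\lesssim1$. Whenever $x\le(\gamma/2)^p$ during $[t-1,t]$, we have $u\ge2$, and so $\dot x\ge H^{p-1}/2>(\gamma/2)^p$. Hence $x(t)\ge(\gamma/2)^p$, which gives $u(t)\lesssim1$.

By Eqs.~\ref{eq:dip} and \ref{eq:x}, $u(S)\lesssim1/H$. Let $t_*$ be the first time after $S$ at which $u=1/2$. Until then,
\[
-2H^{p-1}\le\dot x\le-H^{p-1}/4 .
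\]
Since $x(S)\approx H^p$ and $x$ stays positive, $t_*$ exists and $t_*\lesssim H$. Since $x(t_*)=(2g(t_*))^p\lesssim1$, we have $t_*\approx H$.

For $t\in[S,t_*)$ we have $x(t)\ge H^{p-1}(t_*-t)/4$ and $g(t)\lesssim H^{-m}$. Using $p>1$ for the integral, we obtain
\begin{equation}\label{eq:hold}
u(t)\lesssim H^{-m}\big(H^{p-1}(t_*-t)\big)^{-1/p},\qquad \int_S^{t_*}u\lesssim H^{-m}.
\end{equation}
For $t\in[t_*,T]$, Lemma~\ref{lem:ltc}(i) and Eq.~\ref{eq:dip} give $G_{m+1}(t)\ge1/(2\max_{[t_*,t]}g)\gtrsim1/g(t)$. Thus
\begin{equation}\label{eq:released}
g_\ell\approx u\approx1\quad\text{on }[t_*,T].
\end{equation}

\emph{Step 6: the spike.} Let $J=[t_*-\frac12,t_*+\frac12]$. Up to the end of $J$ we have $G_\ell(t)\le2K_\ell+k_\ell t\lesssim H^m$. By Eq.~\ref{eq:hold}, $k_\ell\int_S^{t_*}g_\ell\le1$. So Lemma~\ref{lem:ltc}(iii) gives
\[
G_\ell(t_*)\ge k_\ell(t_*-S)/e\gtrsim H^m .
\]
On $[S,t_*-\frac12]$, Eq.~\ref{eq:hold} gives $u_\ell\lesssim1$. For $t\in[t_*+\frac12,T]$, apply Lemma~\ref{lem:ltc}(i) on $[t_*,t]$. By Eq.~\ref{eq:released} we have $\omega\le e^{-H}$ and $\Gamma\lesssim1$, so $G_\ell\lesssim1$ and $u_\ell\lesssim1$. Together with Step 4, this shows that $\tilde q\le1$ on $[0,T]\setminus J$.

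On $J$ we have $u_\ell\lesssim H^m$, and Lemma~\ref{lem:ltc}(ii) gives $\int_Ju_\ell\lesssim H$. Hence $\int_Ju_\ell^p\lesssim H^{m(p-1)+1}$. In the other direction, Eq.~\ref{eq:released} and Lemma~\ref{lem:ltc}(iii) show that $G_\ell\ge G_\ell(t_*)/e$ for a time $\gtrsim1/k_\ell=H^{1-m}$ after $t_*$. During that time $u_\ell\gtrsim H^m$, so $\int_Ju_\ell^p\gtrsim H^{m(p-1)+1}$. By the choice of $\lambda$,
\[
\int_J\tilde q\approx H^{2p+\frac1{2m}} .
\]
Thus $t_{\rm out}\in J$. The integral of $\tilde q$ over $[t_{\rm out},t_{\rm out}+1]$ differs from its integral over $J$ by at most one. So $\tilde q$ has a pulse at time $t_{\rm out}$, and $\tilde q\le1$ on $[t_{\rm out}+1,T]$.

\emph{Step 7: recovery.} On $[H^2,T]$ we have $A\in[\frac12,3]$, all gains are $\lesssim1$, and $G_{m+1}\approx1$. In particular, every stage has $\nu\ge L/H^2$ there. Suppose that $G_1,\dots,G_{j-1}$ satisfy their rest bounds on $[jH^2,T]$, so that $g_j\in[1/K_j,K_j]$ on that interval. For $t\ge(j+1)H^2$, Lemma~\ref{lem:ltc}(i) on $[jH^2,t]$ has $\omega\le e^{-L/K_j}$ and $\Gamma\in[1/K_j,K_j]$. So $G_j(t)$ satisfies its rest bounds. By induction, the relay is at rest at time $(\ell+1)H^2=T$.
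\end{proof}

\subsubsection*{Proof of Theorem 1}

\begin{proof}
Part 1 proves (a), and Parts 2 and 3 prove (b).

\medskip\noindent
Part 1. Let $p\le1$. Consider first a neuron with $\beta_j=0$. Since $a_j$ is bounded below by a positive constant, $y_j$ decays exponentially. By Jensen's inequality,
\[
\int_t^{t+1}a_j|y_j|^p\le\Big(\int_t^{t+1}a_j^{1/p}|y_j|\Big)^p\le\big(\tau_j|y_j(t)|\big)^p .
\]
So its contribution to the pools is integrable on $[0,\infty)$. After a finite time, the neurons with $\beta_i\ne0$ therefore satisfy Eq.~\ref{eq:normal}, with an integrable term $f_i\ge0$ added to the equation for $A_i$. All sums below run over these neurons.

Let $\varphi(s)=s-1-\log s$ and $\Phi(A)=\varphi(A^{1/p})$. The function $\Phi$ is convex because $p\le1$, and $\Phi(1)=0$. A direct computation gives
\begin{equation}\label{eq:storage}
\frac1{k_i}\frac{d}{dt}\varphi(Y_i)=(1-1/Y_i)(1-u_i)=\Phi(A_i)-\varphi(u_i)-\varphi(1/Y_i).
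\end{equation}
By convexity, $\Phi'(A_i)(v_i-A_i)\le\Phi(v_i)-\Phi(A_i)$ and $\Phi(v_i)\le\sum_jP_{ij}\varphi(u_j)$. Hence
\begin{equation}\label{eq:pool}
\theta_i\frac{d}{dt}\Phi(A_i)\le\sum_jP_{ij}\varphi(u_j)-\Phi(A_i)+\Phi'(A_i)f_i .
\end{equation}
The matrix $P=(P_{ij})_{i,j\ge1}$ is nonnegative with row sums below one. So $\pi^\top=\mathbf 1^\top(I-P)^{-1}$ has positive entries. Define
\[
V=\sum_i\pi_i\Big(\frac{\varphi(Y_i)}{k_i}+\theta_i\Phi(A_i)\Big),\qquad
D=\sum_i\big(\varphi(u_i)+\pi_i\varphi(1/Y_i)\big).
\]
Since $\Phi'\le C(1+\Phi)$, Eqs.~\ref{eq:storage} and \ref{eq:pool} give
\[
\dot V\le-D+C'(1+V)\sum_if_i
\]
for some constants $C,C'$. By Gr\"onwall's inequality $V$ is bounded, and then $D$ is integrable. The trajectory stays in a compact subset of the positive orthant. It is uniformly continuous, since its derivative is the sum of a bounded and an integrable function. Hence $D\to0$, which forces $Y_i\to1$, $u_i\to1$ and $A_i\to1$.

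If $\beta_j=0$, then $\theta_j\dot a_j+a_j-a_j^*$ is the sum of a term tending to zero and an integrable term. So $a_j\to a_j^*$ as well.

\medskip\noindent
Part 2. Let $p>1$, and fix $H$ as in Lemma~\ref{lem:relay}. Connect $N\ge T$ relays in a ring, indexed modulo $N$, so that the output of each is the input of the next. In each relay, regard $\kappa$ and the ratios $g_{j+1}/u_j$ as prescribed continuous functions on $[0,\infty)$ that obey Eq.~\ref{eq:r4}. The ring is then an ordinary differential equation with unique solutions. Start all relays at rest. During $[0,1]$ only, add the constant $H^{2p+1/(2m)}$ to the input of relay $0$. We show that a pulse circulates forever.

Consider first a modified ring. Put $t_0=0$, and let $t_{r+1}$ be the infimum of the times $t\ge t_r+2$ at which the output of relay $r$ exceeds one. Every link transmits $\min(\tilde q,1)$ in place of $\tilde q$, except that for $r\ge1$ the link into relay $r$ transmits $\tilde q$ during $[t_r,t_r+1]$. These rules depend only on the past. At most one link is unclipped at any time, so Lemma~\ref{lem:ltc}(i) shows that the solution exists for all time. By construction $t_{r+N}\ge t_r+T$.

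We claim that each $t_r$ is finite, and that at time $t_r$ relay $r$ is at rest and receives a pulse. This holds for $r=0$. Suppose that it holds up to $r$. The input of relay $r$ is clipped on $(t_r+1,t_r+T)$, so Lemma~\ref{lem:relay}(b) applies. It shows that $t_{r+1}$ is finite, that relay $r+1$ receives a pulse at that time, and that relay $r$ is at rest at time $t_r+T$. Relay $r+1$ was at rest at time $0$ if $r+1<N$, and at time $t_{r+1-N}+T\le t_{r+1}$ otherwise. Its input has been clipped since then, so it is at rest at time $t_{r+1}$ by Lemma~\ref{lem:relay}(a). This proves the claim.

Lemma~\ref{lem:relay} also shows that each output is at most one whenever its link is clipped. So clipping never changes a signal, and we have found the solution of the unmodified ring. In every relay, $A$ is at least $H^{2p}$ at arbitrarily late times, and at most $3$ at arbitrarily late times. Moreover Eq.~\ref{eq:Abound} holds for all $t\ge0$. Applying Lemma~\ref{lem:ltc}(i) stage by stage, we find a compact set $\mathcal K\subset(0,\infty)$ that contains all $g_j(t)$ and $G_j(t)$. It depends only on $p$, $m$ and $H$.

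\medskip\noindent
Part 3. We realize this ring by Eq.~\ref{eq:normal}, with one pair $(Y_j,A_j)$ for each stage, so that $n=N\ell$. For small $\varepsilon>0$, use the following data in every relay. Here $u_\ell^-$ denotes the last output of the preceding relay.
\[
\begin{array}{c|c|c|l}
\text{stage}&k&\theta&\text{pool input }v\\ \hline
1&k_1&1&1-\lambda+\lambda(u_\ell^-)^p\\
j\notin\{1,m+1\}&k_j&\varepsilon&\varepsilon+(1-\varepsilon)u_{j-1}^p\\
m+1&\varepsilon H^{p-1}/p&\varepsilon^2&\varepsilon^2+\varepsilon(1-\varepsilon)u_m^p+(1-\varepsilon)u_{m+1}^p
\end{array}
\]
In each row the weights sum to one and the constant term is positive, as Eq.~\ref{eq:normal} requires.

For $j\ne m+1$ put $G_j=Y_j$ and $\mu_j=1$. For stage $m+1$ define $x$ by $Y_{m+1}^{-p}=1+\varepsilon(x-1)$. While $x>0$, put $G_{m+1}=x^{-1/p}$ and $\mu_{m+1}=xY_{m+1}^p$. In all cases let $g_j=(\mu_jA_j)^{1/p}$, so that $u_j=g_jG_j$. Then Eqs.~\ref{eq:r1}--\ref{eq:r3} hold exactly, with $A=A_1$ and
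\[
\kappa=H^{p-1}\big(1+\varepsilon(x-1)\big)^{1+1/p}.
\]
Since $1-(1-\varepsilon)Y_{m+1}^p=\varepsilon\mu_{m+1}$, the remaining equations all read
\begin{equation}\label{eq:fast}
\varepsilon\dot A_j=-g_j^p+\varepsilon+(1-\varepsilon)u_{j-1}^p\qquad(2\le j\le\ell).
\end{equation}

It remains to verify Eq.~\ref{eq:r4}. Let $\bar g_j=g_1G_1\cdots G_{j-1}$ and $E_j=g_j^p-\bar g_j^{\,p}$, so that $E_1=0$. At the fixed point all $g_j$ and $G_j$ equal one. Choose an open neighborhood $U$ of the fixed point on which $x>0$, all relays are at rest, Eq.~\ref{eq:r4} holds strictly, and $|E_j|<\varepsilon$. Start in $U$ and apply the extra input of Part 2 during $[0,1]$.

Let $[0,\bar t)$ be the maximal interval on which $x>0$ and Eq.~\ref{eq:r4} holds in all relays. On any compact interval $[0,t]\subset[0,\bar t)$, the solution is one of those in Part 2: extend $\kappa$ and the ratios by constants after time $t$. Hence all $g_j$ and $G_j$ lie in $\mathcal K$ on $[0,\bar t)$. It follows that $\mu_j$, $1/\mu_j$, $\dot\mu_j$, $A_j$ and the derivative of $\bar g_j^{\,p}$ are bounded there, uniformly in small $\varepsilon$.

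Substituting $u_{j-1}^p=\bar g_j^{\,p}+G_{j-1}^pE_{j-1}$ into Eq.~\ref{eq:fast} gives
\[
\varepsilon\dot E_j=-\mu_jE_j+O(|E_{j-1}|+\varepsilon).
\]
By induction on $j$, $E_j=O(\varepsilon)$ on $[0,\bar t)$, with constants independent of $\bar t$. Thus $g_{j+1}/u_j$ and $\kappa/H^{p-1}$ are $1+O(\varepsilon)$, and $x$ is bounded away from zero. For small $\varepsilon$, none of the conditions defining $\bar t$ can fail at a finite time. So $\bar t=\infty$, and by Part 2 the solution is bounded and does not converge.

After time $1$ the extra input is absent and the system is exactly Eq.~\ref{eq:normal}. The states reached at time $1$ form an open set, being the image of $U$ under the flow of a smooth equation. Finally, return to the original variables by Eq.~\ref{eq:back}. The $A_i$ are uniformly bounded, so a small $\tau$ gives $a_i=(\tau k_i)^pA_i<1$ throughout.
\end{proof}

\noindent
REMARKS. For $p=2$ the fixed point of this circuit is locally asymptotically stable \cite{rawat24}. A brief input to a single pool neuron therefore moves the circuit from correct normalization to permanent oscillation. The ring is large and its pool time-constants are widely spread. We have not determined the smallest size at which convergence fails.

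The failure requires more than one pool. Suppose that $p=2$ and all principal neurons share one pool neuron $a=g^2$, with weights $w_j$. Let $g^*=\sqrt{a^*}$ and
\[
V=\tfrac12\sum_jw_j\tau_j(y_j-y_j^*)^2+\theta\,(g-g^*\log g).
\]
Then
\[
\dot V=-\tfrac12(g+g^*)\sum_jw_j(y_j-y_j^*)^2+\tfrac c2\,(g-g^*)\big(g^{-2}-(g^*)^{-2}\big)\le0 .
\]
LaSalle's principle gives $g\to g^*$, and hence $y\to y^*$, from every initial state.

\section{Recurrent weights of an unconditionally stable circuit}

In this section, we return to Eq.~\ref{eq:general} and resolve the conjecture of \cite{rawat24}. The two directions of the following theorem are Lemmas \ref{lem:suff} and \ref{lem:nec}.

\begin{theorem}\label{thm:conj}
A matrix $R$ with $\|R\|_2\le1$ is unconditionally stable if and only if it is diagonal with positive diagonal entries.
\end{theorem}

The first lemma extends the cases $R=I$ and $n=1$ of \cite{rawat24}. As in that work, the decisive fact is that $\sum_jW_{ij}a_jy_j^2<a_i$ at a fixed point.

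\begin{lemma}\label{lem:suff}
Let $R=\mathrm{diag}(r_1,\dots,r_n)$ with $0<r_i\le1$. Then Eq.~\ref{eq:general} has a fixed point, and every fixed point is asymptotically stable.
\end{lemma}

\begin{proof}
Write $g_i=\sqrt{a_i}$. The first fixed-point equation gives $y_i=\beta_i/(1-r_i+r_ig_i)$, so $a_iy_i^2\le\beta_i^2/r_i^2$. The second is then a fixed-point problem for a bounded continuous self-map of $\{a:a_i\ge c_i\}$. Brouwer's theorem gives a solution.

Suppose that the Jacobian at a fixed point has an eigenvalue $s$ with $\mathrm{Re}\,s\ge0$, and let $(\delta y,\delta a)$ be an eigenvector. Then
\[
\delta y_j=-\frac{r_jy_j\,\delta a_j}{2g_j(\tau_js+1-r_j+r_jg_j)},
\qquad
(\theta_is+1)\,\delta a_i=\sum_jW_{ij}y_j^2\,\frac{\tau_js+1-r_j}{\tau_js+1-r_j+r_jg_j}\,\delta a_j .
\]
The last fraction has modulus at most one, and $|\theta_is+1|\ge1$. Let $\rho=\max_j|\delta a_j|/a_j$, attained at $j=i$. Then
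\[
\rho a_i\le\rho\sum_jW_{ij}a_jy_j^2=\rho(a_i-c_i).
\]
So $\rho=0$ and the eigenvector vanishes, a contradiction.
\end{proof}

\begin{lemma}\label{lem:nec}
Let $\|R\|_2\le1$, and suppose that $R$ has a nonpositive diagonal entry or a nonzero off-diagonal entry. Then for some parameters, either there is no fixed point, or the Jacobian at every fixed point has an eigenvalue with positive real part.
\end{lemma}

\begin{proof}
We may pass to any principal submatrix of $R$. To discard neuron $i$, set $c_i=1$ and $\beta_i=0$, and let row $i$ and column $i$ of $W$ vanish. Every fixed point then has $a_i=1$ and $y_i=0$. The linearized equations for this pair involve no other variables. So the Jacobian is block triangular, with the Jacobian of the smaller circuit as a block.

If $R_{ii}\le0$, keep only neuron $i$. When $R_{ii}<0$, take $W=0$ and $c$ so large that $-1+(1-\sqrt c)R_{ii}>0$. When $R_{ii}=0$, take $\beta=W=1$. A fixed point would then satisfy $a=c+a$, so there is none.

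In the remaining case we may assume that $n=2$, that $R_{11},R_{22}>0$, and that $R_{21}\ne0$. Let $r_1=\mathrm{tr}\,R$ and $r_2=\det R$, so that $|r_2|\le1$. For $d\neq0$ put
\[
M=I-dR,\qquad \Delta=\det M,\qquad \psi(d)=\Delta/d=1/d-r_1+r_2d .
\]
On $(0,1)$ the function $\psi$ is positive and strictly decreasing, and it tends to infinity at $0$. Choose $d_0\in(0,1)$ with $R_{11}-r_2d_0>0$ and $\psi(d_0)\ne r_1$. Then choose $\tau_1,\tau_2$ with
\begin{equation}\label{eq:taus}
\tau_1(1-d_0R_{22})<\tau_2\,d_0(R_{11}-r_2d_0).
\end{equation}
Let $\beta=(1,0)^\top$, and let both rows of $W$ equal $(0,w)$, where $w=\psi(d_0)^2/R_{21}^2$. Take $\theta_1=\theta_2=\theta$ and $c_1=c_2=\theta^2$, with $0<\theta<1$. We show that every sufficiently small $\theta$ works.

At a fixed point, $a_1=a_2=g^2$ for some $g>0$. Put $d=1-g$ and $\zeta=\theta^2/g^2$. Then $My=\beta$ and $wy_2^2=1-\zeta$. Multiplying the first equation by the adjugate of $M$ gives $\Delta y=(M_{22},dR_{21})^\top$. Since $M_{22}>0$, we have $\Delta\ne0$. Also $d\ne0$, because $d=0$ would give $y_2=0$ and $\theta=1$. Hence $y_2=R_{21}/\psi(d)$, and
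\begin{equation}\label{eq:level}
\psi(d)^2(1-\zeta)=\psi(d_0)^2 .
\end{equation}
This forces $d\le d_0$, so $\zeta=O(\theta^2)$. As $d\to-\infty$, $|\psi(d)|$ tends to infinity or to $r_1\ne\psi(d_0)$. Therefore any sequence of fixed points with $\theta\to0$ has a subsequence along which $d\to d_0$, or $d\to d_1$ for some finite $d_1<0$.

The subspace $\delta a_1=\delta a_2=2g\,\delta g$ is invariant under the linearization. On it, with $s$ the eigenvalue,
\[
\big(s\,\mathrm{diag}(\tau_1,\tau_2)+M\big)\delta y=-Ry\,\delta g,\qquad
(\theta s+\zeta)\,\delta g=(1-\zeta)\,g\,\delta y_2/y_2 .
\]
The fixed-point equations give $(Ry)_2=y_2/d$ and $dR_{21}(Ry)_1=(R_{11}-r_2d)\,y_2$. Eliminating $\delta y$, we obtain the characteristic polynomial
\begin{equation}
\chi(s)=(\theta s+\zeta)(\tau_1\tau_2s^2+Bs+\Delta)+Q\,(\tau_1s+1-r_2d^2),
\end{equation}
where $B=\tau_1M_{22}+\tau_2M_{11}$ and $Q=(1-\zeta)g/d$. Its coefficients are
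\[
\chi_3=\theta\tau_1\tau_2,\quad
\chi_2=\theta B+\zeta\tau_1\tau_2,\quad
\chi_1=\theta\Delta+\zeta B+Q\tau_1,\quad
\chi_0=\zeta\Delta+Q(1-r_2d^2).
\]
If no root has positive real part, the Routh--Hurwitz conditions give $\chi_1\ge0$ and $\chi_2\chi_1\ge\chi_3\chi_0$. If $d\to d_1<0$, then $\chi_1\to\tau_1(1-d_1)/d_1<0$. If $d\to d_0$, then
\[
\frac{\chi_2\chi_1-\chi_3\chi_0}{\theta}\longrightarrow
\frac{\tau_1(1-d_0)}{d_0}\Big(\tau_1(1-d_0R_{22})-\tau_2\,d_0(R_{11}-r_2d_0)\Big),
\]
which is negative by Eq.~\ref{eq:taus}. In both cases a condition fails. So for all small $\theta$, every fixed point has an eigenvalue with positive real part.
\end{proof}

\noindent
REMARKS. A weak symmetric coupling between two principal neurons, similar to a gap junction, already refutes the conjecture. Let
\[
R=\begin{pmatrix}1-\eta&\eta\\ \eta&1-\eta\end{pmatrix},\qquad 0<\eta\le\tfrac14 .
\]
This matrix is positive definite, has norm one, and can be arbitrarily close to the identity. The choices $d_0=1/2$ and $\tau_2=3\tau_1$ satisfy Eq.~\ref{eq:taus}. Here $\psi(d_0)=1/2+\eta$, while $|\psi(d)|\ge3/2$ for $d<0$. The left side of Eq.~\ref{eq:level} decreases from infinity to zero on $(0,1-\theta)$. So for small $\theta$ there is exactly one fixed point, and it is unstable. Its recurrent gain $1-\sqrt{a_i}$ is close to $1/2$, so the instability does not depend on a gain outside $(0,1)$.

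\section{Conclusions}

We showed that normalization circuits with identity recurrence converge for all sizes and parameters exactly when their exponent is at most one. The known stability theorem for standard ORGaNICs therefore cannot be made global. We also showed that, among recurrent matrices of norm at most one, only the positive diagonal ones guarantee a stable fixed point. Both results concern worst-case parameters, and they are compatible with the stability observed in random and trained circuits. A guarantee for those circuits will have to use further properties of their parameters.

\end{document}
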